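# Coloring Is Polynomially Optimal: SPO Competes with Every Learner in a Shared-Skill Model with Complementary Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Policy Optimization (SPO) runs GRPO on the scores that a judge gives to incorrect reasoning. Could a cleverer algorithm learn far more from the same judge? We prove that it could not in the following model. Each prompt uses a fixed list of distinct skills, and the base policy is uniform over each skill's candidate steps. The judge's score depends only on which steps are correct and on fresh noise, is stochastically monotone, and has a supermodular mean. Outcome rewards and first-error judges with monotone noise both qualify.

On every such instance, sampled on-policy SPO with a suitable step size comes within $\varepsilon$ of the best learner that makes $N$ queries on training prompts and knows everything except which steps are correct. Up to logarithms and factors polynomial in the model parameters and $1/\varepsilon$, SPO needs $N$ rounds for a deterministic judge. For a noisy judge with finitely many scores, it needs $N^2$ rounds with mean-centered advantages and $N^4$ with standard-deviation normalization. All three exponents are tight, and no algorithm that is not told the judge's law can improve the exponent 2. With a KL penalty, polynomial optimality of centered SPO extends to smooth networks with a uniformly nondegenerate tangent kernel.

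## 1. Introduction

Group relative policy optimization (GRPO) (Shao et al., 2024) samples several responses to a prompt and shifts probability toward those that score above the group mean. With right-or-wrong rewards, a group of wrong responses teaches it nothing. P. Chen et al. (2025) therefore proposed SPO, in which a judge *colors* each wrong response by how far it gets before its first error. They prove that SPO outperforms GRPO for one prompt with two binary steps, groups of two, a perfect judge and exact expected updates.

Outperforming GRPO does not show that SPO uses the judge well. SPO only samples from its current policy, and it applies one scalar advantage to a whole response. Another algorithm could search over prefixes, plant errors on purpose, consult the judge repeatedly, or perform exact Bayesian inference. Since softmax policy gradient can take exponential time on general Markov decision processes (Li et al., 2023), one might expect such methods to be exponentially better.

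We show that they are not, for a broad class of judges in a shared-skill model. The reason is that **a small expected SPO update certifies that no learner can extract much more information from the judge**. SPO must therefore keep moving until it has caught up with every learner of a given budget.

**Contribution.** All results concern the model of Section 2.

1. We prove that sampled SPO matches the best $N$-query learner for every training distribution, test distribution and complementary judge (Theorem 3.1). We assume no margin, coverage or minimum informativeness.
2. We prove that the exponents 1, 2 and 4 of the slowdown are tight (Theorem 3.4). Thus normalization removes all dependence on score values for deterministic judges, but can square the cost of noisy partial credit.
3. We bound the gap between any stationary point of KL-regularized SPO and the best learner, with no dependence on the number of skills. For centered advantages, we deduce a finite-time guarantee for smooth networks with a nondegenerate tangent kernel (Theorem 3.5).

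**Related works.** The closest work is G. Chen et al. (2026), whose selector model is essentially our policy model. For fixed families of all-or-nothing tasks, they find the best training schedule for population gradient flow, and they bound the time of a training stage for more general verifiers. Their optimality is among schedules for that flow. Ours is among all learners, counts sampled responses, and covers graded noisy judges.

Barzilai et al. (2026) prove convergence in a related model under a uniform advantage assumption. Liu et al. (2026) compare sparse and correct-prefix rewards on a binary tree. Mousavi-Hosseini and Erdogdu (2026) show that off-policy variants of policy gradient are minimax optimal for linear models with a margin and outcome rewards, and they also analyze token-level process rewards. Their guarantees are worst-case over a class of problems. Ours hold for each prompt distribution and judge separately. Appendix B credits the techniques we use.

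## 2. Preliminaries and Technical Background

**Skills and prompts.** There are $M$ skills. Skill $s$ has $k_s\le k$ candidate actions, of which a hidden set $C_s$ of size $m_s\in[1,k_s-1]$ is correct. We call $C=(C_s)$ the *key* and write $p^0_s=m_s/k_s$ for the base accuracy.

A prompt $x$ has a list $S_x$ of at most $H$ distinct skills. A response chooses an action $a_s$ for each $s\in S_x$, and its *pattern* is $z_s=\mathbf 1\{a_s\in C_s\}$. It is correct if every $z_s=1$. Training and test prompts have arbitrary laws $\rho$ and $\rho'$. A policy that gets each skill $s$ right independently with probability $p_s$ has test accuracy

$$\mathrm{Acc}(p)=\mathbb E_{x\sim\rho'}\prod_{s\in S_x}p_s .$$

**Judges.** Each query returns a fresh score with law $\nu_{x,z}$ and mean $f_x(z)$. For a function $h$ of the pattern, put $\partial_sh(z)=h(z^{s\to1})-h(z^{s\to0})$. We call a judge **complementary** if, for every $x$ and $s\in S_x$:

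- $\nu_{x,z}$ is stochastically nondecreasing in $z$, so repairing a step never hurts;
- $\partial_sf_x(z)$ is nondecreasing in $z$, so a repair is worth at least as much when other steps are right.

A judge is *deterministic* if each $\nu_{x,z}$ is a point mass on $\mathbb R$. It has *resolution* $\delta\in(0,1]$ if the possible scores for each prompt lie in $[0,1]$ and are at least $\delta$ apart.

*Remark 2.1.* A *first-error judge* is one whose score law is a stochastically nondecreasing function of the length of the correct prefix. Its mean is a constant plus a nonnegative combination of prefix products $z_1\cdots z_j$, so it is complementary. This class allows missed errors, false alarms, checkpoint grading and taking the minimum over an ensemble. It contains the SPO reward, with the increasing logistic of the revised version of that paper. Outcome rewards, additive rubrics, and sums of tests that each require a set of correct steps are also complementary.

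**SPO.** The policy is $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$, with $\theta^{(0)}=0$, and we write $p_s=\pi_\theta(C_s\mid s)$. Each round draws $x\sim\rho$ and $G\ge2$ independent responses, with scores $r_1,\dots,r_G$. The *centered* and *normalized* advantages are, respectively,

$$A_i=r_i-\bar r\qquad\text{and}\qquad A_i=\frac{r_i-\bar r}{\sqrt{G^{-1}\sum_j(r_j-\bar r)^2}},$$

where $\bar r$ is the group mean and $0/0=0$. For $s\in S_x$, the update is

$$\theta_{s,a}\leftarrow\theta_{s,a}+\frac\eta G\sum_{i=1}^G A_i\,v_{i,s}\big(\mathbf 1\{a_{i,s}=a\}-\pi_\theta(a\mid s)\big).\tag{1}$$

By default $v_{i,s}=1$. For first-error judges we also allow $v_{i,s}=\mathbf 1\{\text{response }i\text{ is correct before step }s\}$. That choice gives the dynamics along the correct path in the prefix-indexed model of P. Chen et al. (2025).

**The benchmark.** An *$N$-query learner* knows everything above except the key, which is uniformly random. It first draws prompts $x_1,\dots,x_N$, each with marginal law $\rho$. It may choose their joint law, so repetitions are allowed. It then submits arbitrary responses adaptively and observes their scores. Finally it answers a fresh test prompt. Its computation is unrestricted.

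Let $\mathrm{OPT}_N$ be the supremum of the test accuracies of these learners.

*Remark 2.2.* If $\rho$ is uniform on $n$ prompts, the learner may also choose its prompts adaptively. Our guarantees then hold with $N$ replaced by $nN$ in the bounds (Lemma C.2). This covers every curriculum on the training set.

## 3. Main Results

### 3.1. SPO competes with every learner

Throughout, $c$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Fix any $\rho$, $\rho'$ and complementary judge. Let $N\ge1$, $\varepsilon\in(0,1)$ and $\Lambda=\log(9GkMT/\varepsilon)$. Suppose that one row of the following table applies.*

| Case | Judge and advantages | Number of rounds |
|---|---|---|
| (a) | Deterministic; normalized | $T\ge c\,G^6H^3M^2k^2\Lambda^3\varepsilon^{-4}\,N$ |
| (b) | Resolution $\delta$; centered, or normalized with scores in $\{0,1\}$ | $T\ge c\,H^2M^2k^2\Lambda^3\delta^{-2}\varepsilon^{-4}\,N^2$ |
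| (c) | Resolution $\delta$; normalized | $T\ge c\,H^4M^2k^2\Lambda^3\delta^{-10}\varepsilon^{-6}\,N^4$ |

*Take $\eta=\varepsilon^3/(18432\,G^3H^2Mk\Lambda^2)$ in case (a), and $\eta=\varepsilon/(32H\sqrt{T\Lambda})$ otherwise. Then, for every key, the last iterate satisfies*

$$\mathbb E\,\mathrm{Acc}(p^{(T)})\ \ge\ \mathrm{OPT}_N-\varepsilon .$$

*Remark 3.2 (Theoretical insights).* In this model, any algorithm's guarantee transfers to SPO. For example, take one prompt and a deterministic first-error judge with strictly increasing colors. Trial and error solves it in $kH$ queries, so SPO solves it in polynomial time, whatever the color values.

Conversely, if SPO at these step sizes needs superpolynomial time, then so does every learner. With outcome rewards, case (a) gives the same conclusion for plain GRPO. Removing an exponential barrier therefore requires a better judge, better prompts or a better base policy.

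*Remark 3.3 (Technical novelty).* Standard gradient-domination inequalities compare a policy with the optimal one, through a coefficient that can be exponentially large. We compare it with what can be learned in $N$ queries. For every $p\ge p^0$, we prove

$$\mathrm{OPT}_N-\mathrm{Acc}(p)\le 2N\,I(p),$$

where $I(p)$ measures the judge's sensitivity on that policy's *own* samples. We then bound $I(p)$ by the expected SPO update.

### 3.2. The exponents are tight

The exponent 1 cannot be lowered. For one prompt with $H$ binary steps and the outcome reward, $\mathrm{OPT}_{2^H}=1$, while $Q$ queries give accuracy at most $(Q+1)2^{-H}$. The next theorem treats the other two exponents.

**Theorem 3.4.** *Let $G\ge2$, $N\ge12G$, $k=2$ and $M=H=\lceil4\log_2N\rceil+4$. The judges below are first-error judges of resolution $1/3$ that give score 1 exactly to correct responses. Accuracies are averaged over the key.*

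*(i) There are two instances that differ only in the judge, each with $\mathrm{OPT}_N\ge0.9$. Any learner that is not told which one it faces, and makes at most $N^2/1152$ queries, has accuracy at most $3/4$ on one of them.*

*(ii) There is an instance with $\mathrm{OPT}_N\ge0.9$ and the following property. Suppose an algorithm submits $G$ responses to a fresh prompt in each round and observes only their normalized advantages, without the raw scores or the prompt's identity. Then its accuracy after $T\le(N/(6G))^4/128$ rounds is at most $3/4$.*

For fixed $G$ and $\varepsilon=0.1$, the prefactors in Theorem 3.1 are polylogarithmic on these instances. Hence centered SPO has the best exponent available to any method that does not know the judge. Part (ii) applies to every optimizer that sees only the updates in (1), so momentum and step-size schedules cannot remove the cost of normalization.

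### 3.3. KL regularization and shared parameters

Assume that $w_s=\Pr_{x\sim\rho}(s\in S_x)\ge w>0$ for all $s$, and take $v\equiv1$. For each $s\in S_x$, add $\beta(1/k_s-\pi_\theta(a\mid s))$ to the update direction in (1), where $\beta>0$. This is the gradient of $-\beta\,\mathrm{KL}(\text{base}\,\|\,\text{policy})$, the direction that GRPO's usual penalty follows in expectation (Tang and Munos, 2025). Write $\hat g$ for the resulting direction and $g(\theta)$ for its mean.

**Theorem 3.5.** *Let the judge be complementary.*

*(i) If $g(\theta)=0$, then for all $N$, in cases (a), (b) and (c) respectively,*

$$\mathrm{OPT}_N-\mathrm{Acc}(p)\ \le\ 6\beta G^3H^2N,\qquad 6\beta HN/\delta,\qquad 5HN\sqrt{\beta/\delta^5}.$$

*(ii) Suppose the judge has resolution $\delta$ and advantages are centered. Let $\theta=\Theta(\omega)$ with $\Theta(\omega^{(0)})=0$. Suppose the Jacobian $J$ is $L$-Lipschitz and satisfies $\sigma^2\mathrm{Id}\preceq JJ^\top\preceq L^2\mathrm{Id}$ everywhere, with $L\ge1$ and $\sigma>0$. For $\varepsilon\in(0,1)$, run $\omega\leftarrow\omega+\eta J^\top\hat g$ with*

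$$\beta=\frac{\varepsilon\delta}{48HN},\qquad \eta=\frac1{5HL^2\sqrt T},\qquad T\ge c\Big(\frac{H^5L^2k^3}{\sigma^2w^2\delta^2\varepsilon^5}\Big)^2N^4 .$$

*Then a uniformly random iterate among the first $T$ has expected accuracy at least $\mathrm{OPT}_N-\varepsilon$.*

In cases (a) and (b), the quantity $1/\beta$ thus acts as a query budget. Part (ii) allows interference: training one skill may damage another along the way.

## 4. Conclusion

In the shared-skill model with a complementary judge, coloring wrong responses and running GRPO learns whatever any learner can, with polynomial slowdown. The worst-case exponent is determined by whether the judge is noisy and whether graded advantages are normalized. It remains open whether a similar theorem holds when the skills a solution needs depend on its earlier choices.

## A. Limitations

**The model.** Skills cannot repeat within a prompt, and the policy conditions only on the skill. The judge cannot prefer one wrong action to another, which excludes reward hacking. We omit clipping and report no experiments. The polynomial prefactors are large and not optimized, and we do not claim that the exponent in Theorem 3.5(ii) is tight.

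**Monotonicity alone does not suffice.** Take $n+1$ binary skills and two equally likely prompts. The first uses skills $1,\dots,n$ and reports the exact length of the correct prefix. The second uses all the skills and reports $\max_sz_s$. Test only the last skill.

With $O(n)$ queries, a learner identifies the first $n$ skills, answers them wrongly on the second prompt, and reads off the last. Now run SPO as in Theorem 3.1(a). Step 1 of its proof uses only monotonicity, and shows that all $p_s$ stay above $0.4$ with probability at least $1-\varepsilon/4$. While they do, each round updates the last skill with probability at most $G\,0.6^n$. The accuracy is therefore at most $1/2+\varepsilon/4+GT\,0.6^n$, and the theorem's conclusion fails.

## B. Further Related Works

**Noise and normalization.** The revised version of P. Chen et al. (2025) proves dominance over GRPO at every iteration of the two-step model, and leaves longer horizons and imperfect judges open. Liu et al. (2025) advocate centered advantages, while Ge et al. (2026) explain benefits of normalization through curvature. Rad et al. (2026) study the dynamics of GRPO with noisy verifiers.

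**Techniques.** Granting a learner some skills for free to expose a bottleneck parallels leap complexity (Abbe et al., 2023) and the cores of G. Chen et al. (2026). We grant a random set whose law is read off the current policy. Comparing progress with information recalls Russo and Van Roy (2016).

We use standard influence and Poincaré arguments (O'Donnell, 2014). Our control of sampling noise uses Freedman's (1975) method, in the spirit of genetic-drift bounds (Doerr and Zheng, 2020). Theorem 3.5 draws on the log-barrier analysis of Agarwal et al. (2021) and the stochastic gradient argument of Ghadimi and Lan (2013).

## C. Missing Proofs

We first define the quantities to be compared. We then prove the technical lemmas and deduce the theorems.

### C.1. Sensitivity and progress

Write $Z\sim p$ for a pattern with independent Bernoulli$(p_s)$ coordinates. Define

$$d_{x,s}(z)=\begin{cases}\mathbf 1\{\partial_sf_x(z)>0\}&\text{in case (a)},\\ \partial_sf_x(z)/\delta&\text{in cases (b) and (c)}.\end{cases}$$

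This function does not depend on $z_s$, and it is nondecreasing by complementarity. Moreover,

$$\mathrm{TV}(\nu_{x,z^{s\to0}},\nu_{x,z^{s\to1}})\le d_{x,s}(z).\tag{2}$$

This is immediate in case (a). Otherwise, couple the two scores so that $R^0\le R^1$ and use $\Pr(R^0\ne R^1)\le\mathbb E[R^1-R^0]/\delta$. The *sensitivity* is

$$I(p)=\mathbb E_{x\sim\rho}I_x,\qquad I_x=\sum_{s\in S_x}p_s(1-p_s)\,\mathbb E_{Z\sim p}\,d_{x,s}(Z).$$

Next, fix $r_2,\dots,r_G$ with mean $\bar r'$, and let $A(r)$ be the first response's advantage when its score is $r$. The centered advantage is $A(r)=(1-1/G)(r-\bar r')$. Expanding the group variance gives the normalized one:

$$A(r)=\frac{\sqrt{G-1}\,(r-\bar r')}{\sqrt{(r-\bar r')^2+\kappa}},\qquad \kappa=\frac G{G-1}\sum_{j\ge2}(r_j-\bar r')^2.\tag{3}$$

Both are nondecreasing in $r$. In all cases $\sum_iA_i^2\le G$, so $|A_i|\le\sqrt G$ and $\sum_i|A_i|\le G$.

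Given $\theta$ and $x$, let $\mu_x$ be the law of an on-policy score. Put $\psi_x(r)=\mathbb E A(r)$, where $r_2,\dots,r_G$ are independent draws from $\mu_x$. Put $\Psi_x(z)=\int\psi_x\,d\nu_{x,z}$. Stochastic monotonicity gives $\partial_s\Psi_x\ge0$. The *progress* is

$$\Gamma=\mathbb E_{x\sim\rho}\Gamma_x,\qquad\Gamma_x=\sum_{s\in S_x}p_s(1-p_s)\,\mathbb E_{Z\sim p}\,\partial_s\Psi_x(Z).$$

Equivalently, $\Gamma=\sum_sp_s(1-p_s)D_s$, where $D_s=\mathbb E[\mathbf 1\{s\in S_x\}\,\partial_s\Psi_x(Z)]\ge0$. Finally, let $V=\mathbb E_xV_x$, where $V_x$ is the probability that a group's scores on $x$ are not all equal.

### C.2. Technical lemmas

The first lemma computes the expected update.

**Lemma C.1.** *Under (1), $\ \mathbb E[\Delta\theta_{s,a}\mid\theta]=\eta\,\pi_\theta(a\mid s)\,(\mathbf 1\{a\in C_s\}-p_s)\,D_s$.*

*Proof.* By exchangeability, it suffices to consider the first response. Given that response, its expected advantage is $\Psi_x(Z)$. Condition on $x$ and on its actions at the other skills. Then $\Psi_x(Z)$ is a constant plus $Z_s\,\partial_s\Psi_x(Z)$, and

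$$\mathbb E\big[Z_s(\mathbf 1\{a_s=a\}-\pi_\theta(a\mid s))\big]=\pi_\theta(a\mid s)(\mathbf 1\{a\in C_s\}-p_s).$$

The constant contributes zero. The factor $v_{1,s}$ is fixed by the conditioning and vanishes only when $\partial_s\Psi_x(Z)=0$. ∎

The second lemma bounds every learner in terms of a single policy.

**Lemma C.2.** *For every $p\in\prod_s[p_s^0,1]$,*

$$\mathrm{OPT}_N\le\mathrm{Acc}(p)+2N\,I(p).$$

*For the learners of Remark 2.2, the same holds with $2nN$ in place of $2N$.*

*Proof.* Draw a set $U$ of skills, independently of the key and the learner, by omitting each $s$ independently with probability $(1-p_s)/(1-p^0_s)$. Let $Y$ equal 1 on $U$ and have independent Bernoulli$(p_s^0)$ coordinates elsewhere. Unconditionally, $Y\sim p$.

Define a *reference run* of the learner as follows. If its $t$-th response has true pattern $Z_t$, score it using a pattern $Z'_t$ that equals $Z_t$ on $U$ and has fresh Bernoulli$(p^0_s)$ coordinates elsewhere. Given $U$ and the key on $U$, this run is independent of the rest of the key. Its test accuracy is therefore at most

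$$\mathbb E_{x\sim\rho'}\,\mathbb E_U\prod_{s\in S_x\setminus U}p_s^0=\mathrm{Acc}(p).$$

Now condition on $U$, the key on $U$, and the reference history up to and including the $t$-th prompt and response. The coordinates of $Z_t$ and $Z'_t$ outside $U$ are then all independent, with laws Bernoulli$(p^0_s)$.

Change $Z_t$ into $Z'_t$ one coordinate at a time and apply (2). Coordinate $s\notin U$ differs with probability $2p_s^0(1-p_s^0)$, independently of the other coordinates of the intermediate pattern. Raising the coordinates in $U$ to 1 can only increase $d_{x_t,s}$. So the conditional mean of $\mathrm{TV}(\nu_{x_t,Z_t},\nu_{x_t,Z'_t})$ is at most $h(x_t,U)$, where

$$h(x,U)=\sum_{s\in S_x\setminus U}2p_s^0(1-p_s^0)\,\mathbb E[d_{x,s}(Y)\mid U].$$

The event $\{s\notin U\}$ is independent of $d_{x,s}(Y)$. Since $p^0_s\le p_s$,

$$\mathbb E_U\,h(x,U)=\sum_{s\in S_x}2p_s^0(1-p_s)\,\mathbb E_{Z\sim p}\,d_{x,s}(Z)\le2I_x .$$

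As $x_t\sim\rho$ is independent of $U$, we get $\mathbb E\,h(x_t,U)\le2I(p)$. If the prompts are chosen adaptively, then $h(x_t,U)\le\sum_xh(x,U)$ gives $2nI(p)$ instead.

Run the real and reference interactions with the same key and learner randomness, coupling each pair of scores maximally until the first disagreement. The runs differ with probability at most $\sum_t\mathbb E\,h(x_t,U)$. This proves both claims. ∎

Sampled policies may fall slightly below $p^0$, so we need a version with slack. From now on, $b=\varepsilon/(16H)$.

**Lemma C.3.** *If $p\ge e^{-2b}p^0$ and $p'\ge e^{-2b}\max(p,p^0)$ coordinatewise, then*

$$\mathrm{OPT}_N\le\mathrm{Acc}(p')+\varepsilon/4+4N\,I(p).$$

*Proof.* Apply Lemma C.2 to $\bar p=\max(p,p^0)$. We have $\bar p\le e^{2b}p$ and $1-\bar p\le1-p$. The sensitivity is a nonnegative combination of products of at most $H$ factors $p_s$ and some factors $1-p_s$. Hence $I(\bar p)\le e^{\varepsilon/8}I(p)\le2I(p)$. Likewise, $\mathrm{Acc}(\bar p)\le e^{\varepsilon/8}\mathrm{Acc}(p')\le\mathrm{Acc}(p')+\varepsilon/4$. ∎

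The next lemma shows that sensitivity forces progress.

**Lemma C.4.** *At every $\theta$, the following hold.*

- *In case (a), $I\le HV$ and $V\le3G^3\Gamma$.*
- *In case (b), $I\le3\Gamma/\delta$.*
- *In case (c), $I^2\le6H\Gamma/\delta^5$.*

*Proof.* By averaging, and by Jensen's inequality in case (c), it suffices to treat one prompt. We drop the subscript $x$.

*Case (a).* Let $Z,Z'\sim p$ be independent, and let $Z^s$ be $Z$ with coordinate $s$ independently resampled. Then

$$2p_s(1-p_s)\,\mathbb E\,d_s(Z)=\Pr(f(Z)\ne f(Z^s))\le2\Pr(f(Z)\ne f(Z'))\le2V .$$

The first inequality compares both values with $f(Z')$. Summing over $s$ gives $I\le HV$.

Next, draw $r_0,\dots,r_G$ independently from $\mu$. Here $\Psi=\psi\circ f$. Changing $Z$ into $Z'$ one coordinate at a time gives

$$2\Gamma\ge\mathbb E|\Psi(Z)-\Psi(Z')|=\mathbb E|\psi(r_1)-\psi(r_0)|=\mathbb E|A(r_1)-A(r_0)|.$$

The last equality holds because $A$ is nondecreasing for every choice of $r_2,\dots,r_G$.

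In a nonconstant group, $\sum_iA_i=0$ and $\sum_i|A_i|\ge\sqrt G$. Thus the largest advantage is at least $1/(2G)$, and the smallest is at most $-1/(2G)$.

Let $E$ be the event that $r_0,\dots,r_G$ are not all equal, $r_1$ is a maximum and $r_0$ is a minimum. Exchangeability gives $\Pr(E)\ge V/(G(G+1))$. On $E$, we have $A(r_1)\ge0\ge A(r_0)$, and at least one of the two groups is nonconstant. Hence $A(r_1)-A(r_0)\ge1/(2G)$. Adding the disjoint event with $r_0$ and $r_1$ exchanged yields

$$2\Gamma\ge\frac V{G^2(G+1)}\ge\frac{2V}{3G^3}.$$

*Case (c).* We claim that for possible scores $r<r'$,

$$A(r')-A(r)\ge\delta^2(r'-r)/3\qquad\text{whenever }r_2\in\{r,r'\}.\tag{4}$$

If $r_2,\dots,r_G$ are all equal, (3) shows that the difference is $\sqrt{G-1}\ge1$. Otherwise $G\ge3$ and $\delta^2/2\le\kappa\le G/4$, so $1+\kappa\le G-1$. On $[0,1]$, the derivative of (3) is then at least

$$\frac{\sqrt{G-1}\,\kappa}{(1+\kappa)^{3/2}}\ge\frac\kappa{1+\kappa}\ge\frac{\delta^2}3 .$$

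This proves (4). Consequently, $\psi(r')-\psi(r)\ge\delta^2(r'-r)\mu(r)/3$.

Fix $s$, draw $Z\sim p$, and couple scores $R^0\le R^1$ for the patterns $Z^{s\to0}$ and $Z^{s\to1}$. Put

$$e_{s,r}=p_s(1-p_s)\,\mathbb E[(R^1-R^0)\mathbf 1\{R^0=r\}].$$

Then $\sum_{s,r}e_{s,r}=\delta I$ and $\mu(r)\ge(1-p_s)\Pr(R^0=r)\ge e_{s,r}$. There are at most $2H/\delta$ pairs $(s,r)$. By the Cauchy–Schwarz inequality,

$$\Gamma\ge\frac{\delta^2}3\sum_{s,r}\mu(r)e_{s,r}\ge\frac{\delta^2}3\sum_{s,r}e_{s,r}^2\ge\frac{\delta^5I^2}{6H}.$$

*Case (b).* For centered advantages, $\partial_s\Psi=(1-1/G)\,\partial_sf$. For normalized advantages with scores in $\{0,1\}$, the condition in (4) always holds, and we may apply (4) with resolution 1. Thus $\psi(1)-\psi(0)\ge1/3$. Either way $\partial_s\Psi\ge\partial_sf/3$, so $\Gamma\ge\delta I/3$. ∎

The last lemma controls the sampled trajectory. Define signed logits by $\tilde\theta_{s,a}=\theta_{s,a}$ for $a\in C_s$ and $\tilde\theta_{s,a}=-\theta_{s,a}$ otherwise. Let $\tau$ be the first time at which some signed logit is more than $b$ below one of its earlier values. A subscript $t$ denotes evaluation at $\theta^{(t)}$.

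**Lemma C.5.** *Let $W\ge\Lambda$ and $\eta=b/(2\sqrt{W\Lambda})$. Then:*

*(i) $p^{(t)}\ge e^{-2b}p^{(u)}$ whenever $u\le t<\tau$;*

*(ii) $\mathbb E\sum_{t<\tau\wedge T}\Gamma_t\le Mk\Lambda/\eta$;*

*(iii) $\Pr\big(\tau\le T\text{ and }\sum_{t<\tau}V_t\le W\big)\le\varepsilon/18$.*

*Proof.* (i) Between times $u$ and $t$, each correct logit falls by at most $b$ and each wrong logit rises by at most $b$. So the odds $p_s/(1-p_s)$ shrink by a factor of at most $e^{2b}$. The same then holds for $p_s$.

(ii) Let $\Phi_s=\sum_{a\in C_s}\theta_{s,a}$. By (1),

$$\Delta\Phi_s=\frac\eta G\sum_iA_iv_{i,s}(Z_{i,s}-p_s).$$

Hence $|\Delta\Phi_s|\le\eta\le1$ and $\mathbb E[|\Delta\Phi_s|\mid\theta]\le2G(1-p_s)$. Before $\tau$, every wrong logit is at most $b$, while some correct logit is at least $\Phi_s/m_s$. Therefore $1-p_s\le2k\,e^{-\Phi_s/m_s}$. Using $e^y-1\le2|y|$ for $|y|\le1$, we obtain, before $\tau$,

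$$\mathbb E\big[\Delta e^{\Phi_s/m_s}\mid\theta\big]\le e^{\Phi_s/m_s}\cdot4G(1-p_s)\le8Gk .$$

Thus $\mathbb E\,e^{\Phi_s^{(\tau\wedge T)}/m_s}\le9GkT$, and Jensen's inequality gives $\mathbb E\,\Phi_s^{(\tau\wedge T)}\le k\Lambda$. By Lemma C.1, $\sum_s\Phi_s$ has conditional mean increment $\eta\Gamma_t$. Summing up to $\tau\wedge T$ proves (ii).

(iii) Fix $(s,a)$ and a starting time $u<T$. Put $X_t=(\tilde\theta^{(t)}_{s,a}-\tilde\theta_{s,a}^{(t+1)})/\eta\in[-1,1]$. Its conditional mean is nonpositive by Lemma C.1. Its conditional second moment is at most $V_t$, because a constant group causes no update.

Set $\lambda=\sqrt{\Lambda/W}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$\exp\Big(\sum_{u\le j<t}(\lambda X_j-\lambda^2V_j)\Big),\qquad t\ge u,$$

is a nonnegative supermartingale that starts at 1. On the event in (iii), one of these at most $MkT$ processes reaches $\exp(\lambda b/\eta-\lambda^2W)=e^\Lambda$. Ville's inequality and a union bound give probability at most $MkTe^{-\Lambda}\le\varepsilon/18$. ∎

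### C.3. Proof of Theorem 3.1

Put $B=Mk\Lambda$. Take $W=\Lambda\,(36G^3B/(b\varepsilon))^2$ in case (a), and $W=T$ otherwise. Then $W\ge\Lambda$, and $b/(2\sqrt{W\Lambda})$ is the step size in the theorem.

**Step 1: $\Pr(\tau\le T)\le\varepsilon/4$.** In cases (b) and (c), this follows from Lemma C.5(iii), since $V_t\le1$. In case (a), Lemmas C.4 and C.5(ii) give

$$\mathbb E\sum_{t<\tau\wedge T}V_t\le3G^3B/\eta=\varepsilon W/6 .$$

Markov's inequality and Lemma C.5(iii) then give $\Pr(\tau\le T)\le\varepsilon/6+\varepsilon/18\le\varepsilon/4$.

**Step 2: comparison with the best learner.** On $\{\tau>T\}$, Lemma C.5(i) lets us apply Lemma C.3 with $p=p^{(t)}$ and $p'=p^{(T)}$, for every $t<T$. Averaging over $t$ and using Step 1,

$$\mathrm{OPT}_N-\mathbb E\,\mathrm{Acc}(p^{(T)})\le\frac\varepsilon2+4N\bar I,\qquad \bar I=\frac1T\,\mathbb E\sum_{t<\tau\wedge T}I(p^{(t)}).$$

It remains to show that $\bar I\le\varepsilon/(8N)$.

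**Step 3: the average sensitivity is small.** Lemmas C.4 and C.5(ii), together with Jensen's inequality in case (c), give

$$\begin{aligned}
\text{(a)}\quad&\bar I\le\frac{3HG^3B}{\eta T}=\frac{55296\,G^6H^3B^2\Lambda}{\varepsilon^3T},\\[2pt]
\text{(b)}\quad&\bar I\le\frac{3B}{\delta\eta T}=\frac{96\,HB\sqrt\Lambda}{\delta\varepsilon\sqrt T},\\[2pt]
\text{(c)}\quad&\bar I^{\,2}\le\frac{6HB}{\delta^5\eta T}=\frac{192\,H^2B\sqrt\Lambda}{\delta^5\varepsilon\sqrt T}.
\end{aligned}$$

In each case, the assumed bound on $T$ with $c\ge2^{28}$ gives $\bar I\le\varepsilon/(8N)$. ∎

### C.4. Proof of Theorem 3.4

Put $q=6/N\le1/(2G)$. Every training prompt uses skills $1,\dots,H$ in order, and the test prompt uses only skill 1. A correct response scores 1. Any other response receives a score in $\{0,\frac13,\frac23\}$, whose law depends only on the prompt and on $z_1$. We write these laws as probability vectors.

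For the lower bounds, consider the *auxiliary judge* that uses these laws even for correct responses. Its transcript is independent of $C_2,\dots,C_H$. Among at most $N^4$ queries, a correct response therefore occurs with probability at most $N^42^{1-H}\le1/8$. The real and auxiliary runs can be coupled to agree until then. So it suffices to bound the accuracy under the auxiliary judge by $5/8$.

*Part (i).* Use one training prompt, and define

$$P=(\tfrac12,0,\tfrac12),\qquad Q^+=(\tfrac12-q,\,q,\,\tfrac12),\qquad Q^-=(\tfrac12,\,q,\,\tfrac12-q).$$

Stochastically, $Q^-\le P\le Q^+$. Judge $+$ uses $P$ when $z_1=0$ and $Q^+$ when $z_1=1$. Judge $-$ uses $Q^-$ when $z_1=0$ and $P$ when $z_1=1$.

A learner that knows the judge submits one response $N$ times and checks whether the score $1/3$ or 1 occurs. This determines $C_1$ except with probability at most $(1-q)^N\le e^{-6}$. Hence $\mathrm{OPT}_N\ge0.9$.

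Now pair the scenario "judge $+$, action $a$ correct" with the scenario "judge $-$, action $a$ wrong". The other action has score law $P$ in both. Action $a$ has law $Q^+$ in the first and $Q^-$ in the second, and

$$\mathrm{KL}(Q^+\|Q^-)=q\log\frac1{1-2q}\le4q^2 .$$

After at most $N^2/1152=1/(32q^2)$ queries, the chain rule bounds the divergence between the two transcripts by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The correct test answers differ, so the two accuracies average at most $5/8$. Averaging over $a$ proves (i).

*Part (ii).* Use two equally likely prompts. Prompt $x_0$ has score law $(1-\frac1G,\frac1{2G},\frac1{2G})$ regardless of $z_1$. Prompt $x_1$ has law $(1-q,q,0)$ when $z_1=0$ and $(1-q,0,q)$ when $z_1=1$. Any nonzero score on $x_1$ reveals $C_1$. Hence $\mathrm{OPT}_N\ge1-(1-q/2)^N\ge0.9$.

Fix a group of responses. If the prompt is $x_1$ and exactly one score is nonzero, replace that score by $1/3$. This leaves the normalized advantages unchanged. Let $P_1$ and $P_2$ be the laws of the modified score vector under the two values of $C_1$, averaged over the prompt.

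These laws differ only on vectors with $j\ge2$ nonzero entries. For each support of size $j$, they differ on two vectors, by at most $q^j/2$ on each. Because of prompt $x_0$, each such vector has probability at least

$$\tfrac12(1-1/G)^{G-j}(2G)^{-j}\ge\tfrac18(2G)^{-j}$$

under both laws. Since $2G^2q^2\le1$,

$$\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le4\sum_{j\ge2}\binom Gj(2Gq^2)^j\le4\sum_{j\ge2}\frac{(2G^2q^2)^j}{j!}\le16G^4q^4 .$$

By data processing and the chain rule, $T\le1/(128G^4q^4)$ rounds give transcript divergence at most $1/8$. As in part (i), the auxiliary accuracy is at most $5/8$. ∎

### C.5. Proof of Theorem 3.5

By Lemma C.1,

$$\sum_{a\in C_s}g_{s,a}(\theta)=p_s(1-p_s)D_s-\beta w_s(p_s-p_s^0).\tag{5}$$

*Part (i).* If $g=0$, then (5) and $D_s\ge0$ give $p\ge p^0$ and $\Gamma\le\beta\sum_sw_s\le\beta H$. Lemmas C.2 and C.4 now give the three bounds.

*Part (ii).* With centered advantages, $g=\nabla F$, where

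$$F(\theta)=(1-1/G)\,\mathbb E f_x(Z)-\beta\sum_sw_s\,\mathrm{KL}\big(\mathrm{Unif}\,\|\,\pi_\theta(\cdot\mid s)\big).$$

We have $F\le1$, $F(0)\ge0$ and $\|\hat g\|\le(1+\beta)\sqrt{2H}\le3\sqrt H$.

For one prompt, let $\xi$ be the gradient of a response's log-probability, and let $\Sigma=\mathbb E\,\xi\xi^\top$. This matrix is block diagonal with blocks $\mathrm{diag}(\pi)-\pi\pi^\top$, so $\Sigma\preceq\mathrm{Id}$. The Hessian of $\mathbb Ef_x$ is $\mathbb E[f_x\xi\xi^\top]-\mathbb E[f_x]\Sigma$, a difference of two matrices that lie between $0$ and $\Sigma$. Its norm is therefore at most 1. The Hessian of the penalty also has norm at most 1.

It follows that the gradient of $F\circ\Theta$ is Lipschitz with constant $2L^2+3\sqrt HL\le5\sqrt HL^2$. Summing the smoothness inequality over $T$ steps gives, for a uniformly random iterate,

$$\sigma^2\,\mathbb E\|g\|^2\le\mathbb E\|J^\top g\|^2\le\frac1{\eta T}+\frac\eta2\cdot5\sqrt HL^2\cdot9HL^2\le\frac{10HL^2}{\sqrt T}.$$

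For $c\ge2^{48}$, Markov's inequality shows that $\|g\|\le\beta wb\,k^{-3/2}$ with probability at least $1-\varepsilon/2$. On this event, (5) has absolute value at most $\beta w_sb/k$ for every $s$. Since $D_s\ge0$ and $p_s^0\ge1/k$,

$$p_s\ge p^0_s-b/k\ge e^{-2b}p_s^0,\qquad p_s(1-p_s)D_s\le\beta w_s(p_s-p_s^0+b/k)\le\beta w_s .$$

Hence $\Gamma\le\beta H$, and Lemma C.4 gives $4NI(p)\le12N\beta H/\delta=\varepsilon/4$. Lemma C.3 with $p'=p$ yields $\mathrm{Acc}(p)\ge\mathrm{OPT}_N-\varepsilon/2$ on this event. Taking expectations completes the proof. ∎
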